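# Markov Decision Processes with Slowly Varying Dependent Rates: Exact Sensitivity Analysis and Max–min Control Are Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract**

When several transition rates of a finite continuous-time Markov chain share one uncertain parameter, the worst-case average reward is easy to compute if the parameter is fixed. We show that the exact problem is undecidable if the parameter is an unknown function of time. This remains true under any positive bounds on the amplitude, speed and frequency of the variation. It also remains true in call admission control. We construct one link, with all arrival rates but one proportional to the parameter, on which no algorithm can decide whether time variation lowers the worst-case throughput of a given randomized stationary policy. We also show that no algorithm can always select the max–min optimal pure policy, even when there are only two. The proofs rest on a third result: polynomial integral inequalities in one function of one variable and its derivatives are undecidable. These results concern exact answers. When only the amplitude is restricted, the worst-case reward can be approximated to any additive accuracy.

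**Keywords:** Markov decision processes; sensitivity; max–min control; time-varying rates; call admission control; undecidability.

## 1 Introduction

The transition rates of a Markov decision process (MDP) are seldom known exactly, and one unknown quantity often drives many of them. In a communication link, for example, the level of offered traffic enters the transition rates of almost every state. Kalyanasundaram, Chong and Shroff [1] studied this situation for the average reward criterion. They separated *independent* rates, each of which ranges over its own set, from *dependent* rates, which are tied together. For a given policy and independent intervals, they found the worst-case reward by a linear program. For fixed dependent rates, they gave a nonlinear program.

Traffic levels also change with time. For independent rates this causes no difficulty. For dependent rates, [1, Section 5.1] offers an informal rule: treat slowly varying rates as fixed, and treat rapidly varying rates as independent. It is natural to ask whether this rule can be replaced by an exact method, or at least by a test for when the fixed-rate answer is still a valid guarantee. We prove that neither exists.

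Several related problems have been studied. With fixed dependent parameters, robust policy evaluation is NP-hard [2], but it is decidable for semialgebraic uncertainty sets. The average reward version is studied in [3]. Fixed and time-varying uncertainty in continuous time are compared in [4, 5]. An unknown function of time acts as a controller that cannot see the state, so the closest earlier results concern unobservable MDPs. In discrete time their long-run value is undecidable [6], and the underlying problem for probabilistic automata is undecidable in fixed dimension [7]. For ergodic unobservable MDPs, the authors of [8] show that the value can be approximated although the exact problem is undecidable. In continuous time, uniform stability of switched linear systems was recently proved undecidable by a reduction from discrete time [9].

All these undecidability proofs encode a word in a sequence of switches between matrices. They do not cover a scalar parameter that must move smoothly, slowly and by little, and they do not apply to a queueing model. Whether a small periodic input can beat the best constant input is also a classical question of periodic control. A second-order frequency test is known for it [10], and related comparisons are still being studied [11]. Our results show that no algorithmic test can be complete.

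We make three contributions.

1. We show that it is undecidable whether a polynomial in $y,y',\dots,y^{(k)}$ has nonnegative mean for every smooth periodic scalar function $y$ (Theorem 1). Semidefinite programming gives sufficient conditions for inequalities of this kind [12, 13]. To our knowledge, their undecidability is new.
2. We construct a fixed link with one uncertain traffic parameter, and a computable family of randomized stationary admission policies, with the following property (Theorem 2). For each policy, either no time variation lowers the worst-case throughput, or arbitrarily small and arbitrarily slow variations do. No algorithm can tell which case holds.
3. We construct a fixed MDP with two pure policies for which no algorithm, given the rewards, always finds the one with the better worst case (Theorem 3).

The link is very large, and the loss caused by time variation can be very small. We make no attempt to optimize either.

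Our reduction starts from Hilbert's tenth problem [14]. Detecting integers by oscillation, with polynomial weights to control the errors, is an idea of Richardson [15]. Denef and Lipshitz [16] used Hilbert's tenth problem for differential equations, and Hatami and Norine [17] used it with penalty terms to obtain undecidable inequalities for graphs. The new steps here are to carry the whole construction in one slowly varying function and to read it off from the throughput of a link.

Section 2 formulates the problems, and Section 3 describes the admission control model. Section 4 treats integral inequalities. Sections 5 and 6 apply them to sensitivity analysis and max–min control, respectively.

## 2 Overview and Problem Formulation

Once a stationary policy is chosen, the system is a Markov chain $X(t)$ on a finite set $S$ with reward rates $r_i$. We consider generators of the form
$$Q(\lambda)=Q_0+\lambda Q_1,$$
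where $Q_0$ and $Q_1$ are generators with rational entries and the parameter $\lambda$ has nominal value 1. Rewards are also rational. We always assume that some state can be reached from every state by transitions of $Q_0$. In a link, call departures lead to the empty state.

Fix a rational $\delta\in(0,1]$. Let $\mathcal V_\delta$ be the set of measurable functions $\lambda:[0,\infty)\to[1-\delta,1+\delta]$. These functions are deterministic and do not react to the state. For $\lambda\in\mathcal V_1$, define
$$R(\lambda)=\liminf_{T\to\infty}\frac1T\int_0^T E[r_{X(t)}]\,dt .$$

The initial distribution does not affect $R(\lambda)$. Indeed, our assumption gives a computable $\eta>0$ such that, from any state and for any $\lambda\in\mathcal V_1$, the chain is in the distinguished state one time unit later with probability at least $\eta$. The laws arising from two initial distributions are therefore within $(1-\eta)^{\lfloor t\rfloor}$ in total variation at time $t$. Their expected total rewards over any horizon differ by at most
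$$H=2\max_i|r_i|/\eta. \tag{1}$$

We call $\lambda$ *$\varepsilon$-gentle* if it is a periodic trigonometric polynomial, $|\lambda-1|\le\varepsilon$, and all its angular frequencies are at most $\varepsilon$. Bernstein's inequality then gives $|\lambda^{(j)}|\le\varepsilon^{j+1}$ for $j\geq 1$.

A *variation class* is a set $\mathcal V\subseteq\mathcal V_\delta$ that contains the constants in $[1-\delta,1+\delta]$ and, for some $\varepsilon>0$, all $\varepsilon$-gentle functions. The set $\mathcal V_\delta$ is one example. Others are obtained from it by imposing any positive bound on the speed $|\lambda'|$, or on the frequencies present.

**Sensitivity analysis problem with time-varying dependent rates:** Given the chain and its rewards, determine
$$R^{\mathcal V}=\inf_{\lambda\in\mathcal V}R(\lambda).$$

**Max–min optimal policy with time-varying dependent rates:** Given an MDP, find a pure policy that maximizes $R^{\mathcal V}$ among all pure policies.

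We compare $R^{\mathcal V}$ with the two quantities of [1]. The first, $R^{dep}$, is the minimum of $R(\lambda)$ over constants in $[1-\delta,1+\delta]$. It is the minimum of a rational function of one variable, so it can be computed exactly. The second, $R^{ind}$, allows each rate to range independently over the interval $[\underline\alpha_{ij},\overline\alpha_{ij}]$ that it sweeps out. By [1, Eq. (10)], it is the minimum of $\sum_i\pi_ir_i$ over probability vectors $\pi$ and flows $x$ satisfying
$$\sum_jx_{ij}=\sum_jx_{ji},\qquad \pi_i\underline\alpha_{ij}\le x_{ij}\le\pi_i\overline\alpha_{ij}. \tag{2}$$

We first record what can be computed. Part (b) is a continuous-time analogue of the approximation result in [8].

**Proposition 1** *(a) For every variation class, $R^{ind}\le R^{\mathcal V}\le R^{dep}$. The three values are equal if only one transition depends on $\lambda$.*

*(b) The value $R^{\mathcal V_\delta}$ can be computed to any prescribed additive accuracy.*

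**Proof:** (a) Average the state probabilities and the probability flows over $[0,T]$. By the forward equation, every limit point as $T\to\infty$ satisfies (2). This gives the first inequality. The second holds because $\mathcal V$ contains the constants. With one uncertain transition, the independent and dependent problems coincide.

(b) Let $J_T$ be the infimum over $\mathcal V_\delta$ of the expected total reward up to an integer time $T$, from a fixed state. Cutting time into blocks of length $T$ and using (1) gives $R^{\mathcal V_\delta}\ge(J_T-H)/T$. Repeating a nearly optimal block gives $R^{\mathcal V_\delta}\le(J_T+H)/T$.

To approximate $J_T$, divide $[0,T]$ into steps of length $1/n$. On each step replace $\lambda$ by its mean, rounded to a grid of mesh at most $1/n$. The transition matrix of a step changes by $O(n^{-2})$, so the total reward changes by $O(T^2/n)$, with computable constants. Only finitely many step functions remain to be evaluated. □

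## 3 Call Admission Control

We use the model of [1, Section 3]. A link has a capacity of $C$ bandwidth units. Calls of class $i$ arrive in a Poisson stream, occupy $e_i$ units, and hold them for an exponential time of rate $\mu_i$. A stationary policy specifies, in each state, the probability of admitting each class that fits. The reward rate is the bandwidth in use, so the average reward is the throughput.

Our construction uses a simple special case. A *slot system* has $M$ classes, each requiring one unit. Class $i$ arrives at rate $b_i\lambda(t)$, where $0<b_i\le1$, and is admitted exactly when no call of its own class is in progress. The state is a vector $n\in\{0,1\}^M$. For a given function $\lambda$, the slots evolve independently.

It will be convenient to give a slot system an arbitrary reward function. The next proposition shows that two additional classes convert any such reward into throughput, exactly and for all functions $\lambda$ at once.

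**Proposition 2** *For every slot system with rational rates, there are a link with $M+2$ classes and an integer $R^*$ with the following property. From any $r:\{0,1\}^M\to\mathbb Q$ one can compute a rational $\epsilon>0$ and a stationary policy with rational probabilities whose throughput, for every $\lambda\in\mathcal V_1$, is*
$$R^*+\epsilon R(\lambda).$$
*Here $R(\lambda)$ is the average of $r$ in the slot system. One class has a known arrival rate, and the other arrival rates are proportional to $\lambda$.*

**Proof:** Choose an integer $B\ge M+2+2\sum_i\mu_i$, and let the capacity be $M+B$. Add two *large* classes, each with bandwidth $B$ and holding rate 1. Their arrival rates are $2B$ and $4M\lambda$.

Write the generator of the slot system as $L_0+\lambda L_1$, where $L_0$ describes departures and $L_1$ describes arrivals. With $|n|=\sum_in_i$, set
$$\epsilon=\frac1{2+2\max|r|},\qquad f(n)=1+|n|-\epsilon r(n),$$
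$$\beta_0=\frac{B-f+L_0f}{f},\qquad \beta_1=\frac{L_1f}{f}.$$
We have $1/2\le f\le M+2$, and filling a slot increases $f$ by an amount in $[0,2]$. Hence $-2\sum_i\mu_i\le L_0f\le0$ and $0\le L_1f\le2M$. It follows that $0\le\beta_0\le2B$ and $0\le\beta_1\le4M$.

The policy treats the first $M$ classes as in the slot system. When no large call is present, it admits the two large classes with probabilities $\beta_0(n)/(2B)$ and $\beta_1(n)/(4M)$, respectively. Otherwise it rejects them. In states with two calls of one small class it admits nothing; these states are transient. The large calls do not affect the process $n(t)$.

Let $\sigma\in\{0,1\}$ be the number of large calls, and put $h=(1-\sigma)f(n)$. Let $\mathcal L_\lambda$ be the generator of the link. If $\sigma=1$, then $\mathcal L_\lambda h=f$. If $\sigma=0$, then
$$\mathcal L_\lambda h=L_0f+\lambda L_1f-(\beta_0+\lambda\beta_1)f=f-B.$$
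In both cases the bandwidth in use is
$$|n|+B\sigma=B-1+\epsilon r(n)+\mathcal L_\lambda h .$$
The expected integral of the last term is the change in $E[h]$, which is bounded. The result follows with $R^*=B-1$. □

## 4 Polynomial Integral Inequalities

We use the Davis–Putnam–Robinson–Matiyasevich theorem [14]. It states that for every recursively enumerable set $A\subseteq\mathbb N$ there is a polynomial $F\in\mathbb Z[a,z_1,\dots,z_m]$ such that
$$a\in A\iff F(a,z)=0\text{ for some }z\in\mathbb Z^m .$$
Fix $A$ and $F$, and let $D\ge1$ bound the degree of $F$. Throughout, $a$ is a natural number unless stated otherwise.

### 4.1 Several Functions

Consider real functions $z_j(\tau)$ and complex functions $\phi(\tau),\psi_j(\tau),w_j(\tau),q_j(\tau)$, for $1\le j\le m$. Collect their $\nu=7m+2$ real components in a vector $\xi$. We call the following expressions the *residuals*:
$$\phi'-\mathrm i\phi,\qquad |\phi|^2-1,\qquad F(a,z),$$
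$$z_j',\qquad \psi_j'-\mathrm iz_j\psi_j,\qquad \psi_j-1-(\phi-1)w_j,\qquad |w_j|^2+|q_j|^2-z_j^2 .$$
If they all vanish, then $\phi$ and $\psi_j$ rotate at speeds 1 and $z_j$, and $\psi_j=1$ whenever $\phi=1$. This forces $z_j$ to be an integer. To make the argument quantitative, define
$$V_a(\xi,\xi',\xi'')=K(1+a^2+|z|^2)^D\sum_\rho\left(|\rho|^2+|\rho'|^2\right), \tag{3}$$
where $\rho$ runs over the residuals and $K\ge2$ is an integer. This is a nonnegative polynomial in $a,\xi,\xi',\xi''$ with integer coefficients.

**Proposition 3** *If $K$ is large enough, depending only on $F$, then the following hold.*

*(a) If $a\in A$, there is a vector of $2\pi$-periodic trigonometric polynomials on which $V_a$ vanishes identically.*

*(b) If $a\notin A$, then $\int_IV_a\,d\tau\ge8\pi$ for every interval $I$ of length $4\pi$ and every $C^2$ function $\xi$ on $I$.*

**Proof:** (a) Let $z$ be an integer solution, and set
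$$\phi=e^{\mathrm i\tau},\qquad\psi_j=e^{\mathrm iz_j\tau},\qquad w_j=\frac{\psi_j-1}{\phi-1}.$$
The function $w_j$ is a sum of $|z_j|$ terms of the form $\pm e^{\mathrm il\tau}$. Thus $z_j^2-|w_j|^2$ is a nonnegative trigonometric polynomial. By the Fejér–Riesz theorem, it equals $|q_j|^2$ for some trigonometric polynomial $q_j$. All residuals vanish.

(b) Suppose that $\int_IV_a<8\pi$ on $I=[\tau_0,\tau_0+4\pi]$. We produce an integer solution. Implied constants in this proof depend only on $F$.

Let $\epsilon$ be the largest modulus of any residual on $I$. We use the elementary bound
$$\sup_I|\rho|^2\le2\int_I\left(|\rho|^2+|\rho'|^2\right). \tag{4}$$
It gives $\epsilon^2\le16\pi/K$. For large $K$, each $z_j$ therefore varies on $I$ by at most $4\pi\epsilon\le1$. Put $Y=(1+a^2+|z(\tau_0)|^2)^{1/2}$. Throughout $I$ we then have $(1+a^2+|z|^2)^{1/2}\ge Y/(1+\sqrt m)$. A second application of (4) gives
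$$\epsilon=O(K^{-1/2}Y^{-D}). \tag{5}$$

The first two residuals show that
$$\phi(\tau)=e^{\mathrm i(\tau-\tau_0)}\phi(\tau_0)+O(\epsilon),\qquad|\phi(\tau_0)|=1+O(\epsilon).$$
So there are times $\tau_1$ and $\tau_2=\tau_1+2\pi$ in $I$ at which $\phi=1+O(\epsilon)$. The last residual gives $|w_j|=O(Y)$. The one before it then gives $\psi_j=1+O(Y\epsilon)$ at both times.

On the other hand, variation of constants yields
$$\psi_j(\tau_2)=\exp\left(\mathrm i\int_{\tau_1}^{\tau_2}z_j\,d\tau\right)\psi_j(\tau_1)+O(\epsilon),$$
and the integral equals $2\pi z_j(\tau_0)+O(\epsilon)$. Therefore $|e^{2\pi\mathrm iz_j(\tau_0)}-1|=O(Y\epsilon)$.

It follows that a nearest integer vector $\hat z$ to $z(\tau_0)$ is at distance $O(Y\epsilon)$ from it. The gradient of $F$ is $O(Y^{D-1})$ on the segment joining these points. By (5),
$$|F(a,\hat z)|\le\epsilon+O(Y^D\epsilon)=O(K^{-1/2}).$$
For large $K$, the integer $F(a,\hat z)$ must be zero. This contradicts $a\notin A$. □

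We fix such a $K$ from now on.

### 4.2 One Function

We next encode all of $\xi$ in one real function $y(t)$. As in radio transmission, each component modulates its own carrier. The carrier frequency must be allowed to tend to zero while the decoding formula stays fixed. We achieve this by letting the value of $y$ announce the carrier frequency.

Number the components of $\xi$ by $2,\dots,\nu+1$, and reserve index 1 for a reference carrier. For $1\le j\le\nu+1$, the Chinese remainder theorem gives a polynomial $p_j(x)=\sum_sp_{js}x^s$ over $\mathbb Q(\mathrm i)$ such that
$$(x-\mathrm ij)^3\mid p_j-1,\qquad (x-\mathrm il)^3\mid p_j\quad\text{for integers }l\ne j,\ |l|\le\nu+1. \tag{6}$$
In particular $p_{j0}=0$. Let $k=2+\max_j\deg p_j$. Wherever $y\ne0$, define
$$Z_j=\sum_{s\ge1}p_{js}\frac{y^{(s)}}{y^{s+4}},\qquad \xi_j=\operatorname{Re}\left(Z_j\overline{Z_1}^{\,j}\right)\quad(j\ge2),\qquad \partial=\frac1{y^2}\frac d{dt}.$$

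Put $V_a[y]=V_a(\xi,\partial\xi,\partial^2\xi)$. This is a polynomial with rational coefficients in $a$, $1/y$ and $y,\dots,y^{(k)}$. Choose an integer $\kappa\ge3$ such that $y^{2\kappa+1}V_a[y]$ has no negative powers of $y$, and define
$$P_a[y]=y^{2\kappa+2}\left(V_a[y]-1\right)+320\,\kappa^2y^{2\kappa-4}(y')^2. \tag{7}$$
Then $P_a[y]$ is a polynomial in $a,y,\dots,y^{(k)}$, and it vanishes when $y=0$. The term $y^{2\kappa+2}V_a[y]$ is nonnegative everywhere.

If $y$ is a nonzero constant, then $\xi=0$. The residual $|\phi|^2-1$ then gives $V_a[y]\ge K\geq 2$. Hence, for every $a$,
$$P_a[y]\ge0\quad\text{when $y$ is constant}. \tag{8}$$

The next two propositions describe the two cases for nonconstant $y$.

**Proposition 4** *If $a\notin A$, then for every $T>0$ and every $y\in C^k[0,T]$,*
$$\int_0^TP_a[y]\,dt\ge-4\pi\max|y|^{2\kappa}.$$
*If in addition $y(T)=0$, the integral is nonnegative.*

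**Proof:** Cut $[0,T]$ into consecutive intervals on each of which $\int y^2dt=4\pi$, followed by a last interval on which $\int y^2dt\le4\pi$. Let $I$ be one of these intervals. Let $h_-$ and $h_+$ be the minimum and maximum of $|y|^\kappa$ on $I$, and put
$$G=\int_I\kappa^2y^{2\kappa-4}(y')^2dt.$$
By the Cauchy–Schwarz inequality,
$$h_+-h_-\le\int_I\kappa|y|^{\kappa-1}|y'|\,dt\le(4\pi G)^{1/2}.$$
Since $32\pi^2<320$, we obtain
$$\int_Iy^{2\kappa+2}dt\le4\pi h_+^2\le8\pi h_-^2+320\,G. \tag{9}$$

If $y$ has a zero in $I$, then $h_-=0$. In this case (7) and (9) give $\int_IP_a[y]\,dt\ge0$.

Suppose instead that $y$ has no zero in $I$ and that $\int_Iy^2dt=4\pi$. Change variables by $d\tau=y^2dt$. Then $\partial=d/d\tau$, and $\xi$ is a $C^2$ function on a $\tau$-interval of length $4\pi$. Proposition 3(b) gives
$$\int_Iy^{2\kappa+2}V_a[y]\,dt\ge h_-^2\int V_a\,d\tau\ge8\pi h_-^2 .$$
Together with (9), this again gives $\int_IP_a[y]\,dt\ge0$.

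Only the last interval can make a negative contribution, and only if $y$ has no zero in it. That contribution is at least $-\int_Iy^{2\kappa+2}dt\ge-4\pi\max|y|^{2\kappa}$. □

**Proposition 5** *Let $a\in A$. For $\omega=1/n$, with $n$ a large integer, there is a periodic trigonometric polynomial $y_\omega$ with frequencies $O(\omega)$ such that, uniformly in $t$,*
$$y_\omega=\omega+O(\omega^4),\qquad y_\omega^{(s)}=O(\omega^{s+4})\quad(s\ge1),$$
$$P_a[y_\omega]=-\omega^{2\kappa+2}\left(1+O(\omega)\right).$$
*The implied constants may depend on $a$ and $s$.*

**Proof:** Let $X_2,\dots,X_{\nu+1}$ be the trigonometric polynomials of Proposition 3(a), and put $X_1=1$. Define
$$f(\theta)=\sum_{j=1}^{\nu+1}X_j(\omega\theta)\left(e^{\mathrm ij\theta}+e^{-\mathrm ij\theta}\right),\qquad y_\omega(t)=\omega+\omega^4f(\omega t).$$
This function has period $2\pi n^2$, and the assertions about its frequencies and derivatives are immediate.

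Set $\theta=\omega t$. Write $O^*(\omega^s)$ for a function of $\theta$ that is uniformly $O(\omega^s)$, as is each of its $\theta$-derivatives. Then $f=O^*(1)$, and for $s\ge1$,
$$\frac{y_\omega^{(s)}}{y_\omega^{s+4}}=\frac{f^{(s)}(\theta)}{(1+\omega^3f(\theta))^{s+4}}=f^{(s)}(\theta)+O^*(\omega^3).$$
Hence $Z_j=p_j(d/d\theta)f+O^*(\omega^3)$.

For any trigonometric polynomial $X$,
$$p_j(d/d\theta)\left[X(\omega\theta)e^{\mathrm il\theta}\right]=e^{\mathrm il\theta}\sum_{s\ge0}\frac{p_j^{(s)}(\mathrm il)}{s!}\,\omega^sX^{(s)}(\omega\theta).$$
By (6), the terms with $s=1,2$ vanish, and the term with $s=0$ survives only for $l=j$. Therefore
$$Z_j=X_j(\omega\theta)e^{\mathrm ij\theta}+O^*(\omega^3),\qquad \xi_j=X_j(\omega\theta)+O^*(\omega^3).$$

Along $y_\omega$ we have $\partial=\omega^{-1}(1+O^*(\omega^3))\,d/d\theta$. Applying this twice gives
$$\partial\xi_j=X_j'(\omega\theta)+O^*(\omega^2),\qquad\partial^2\xi_j=X_j''(\omega\theta)+O^*(\omega).$$
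Since $V_a(X,X',X'')=0$, it follows that $V_a[y_\omega]=O(\omega)$. The last term of (7) is $O(\omega^{2\kappa+6})$, which proves the claim. □

The two propositions give our first theorem.

**Theorem 1** *No algorithm decides, given a polynomial $P$ with rational coefficients, whether $P(y,y',\dots,y^{(k)})$ has nonnegative mean for every smooth periodic $y:\mathbb R\to\mathbb R$ of any period. The same is true of the inequality $\int_{\mathbb R}P\,dt\ge0$ for smooth compactly supported $y$, where $P(0)=0$. Both statements hold with a fixed order $k$ and a fixed bound on the degree.*

**Proof:** Take $A$ undecidable and $P=P_a$. If $a\notin A$, Proposition 4 gives both inequalities; in the periodic case, divide by $T$ and let $T\to\infty$.

If $a\in A$, then $y_\omega$ has negative mean of $P_a$ for small $\omega$. To obtain compact support, keep many periods of $y_\omega$ and cut it off smoothly at both ends. The two ends contribute a bounded amount, so the integral is negative once enough periods are kept. □

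## 5 Sensitivity Analysis with Time-varying Dependent Rates

### 5.1 From Integral Inequalities to Rewards

We now realize the integral of $P_a$ as an expected reward in a slot system. A slot responds nonlinearly to $\lambda$. We cancel the nonlinearity to high order by combining several slots, and then dominate the remaining error by a penalty.

Let $\lambda=1+u\in\mathcal V_1$, and set $u(t)=0$ for $t<0$. Define
$$\Gamma=\{2,\dots,k+2\},\qquad\Pi(x)=\prod_{\gamma\in\Gamma}(1+x/\gamma),\qquad v_\gamma(t)=\int_0^\infty e^{-\gamma s}u(t-s)\,ds .$$
Let $y$ solve $\Pi(d/dt)y=u$ with zero initial data. The partial fraction expansions $x^j/\Pi(x)=\sum_\gamma c_{j\gamma}/(x+\gamma)$ have rational coefficients and give
$$y^{(j)}=\sum_{\gamma\in\Gamma}c_{j\gamma}v_\gamma,\qquad0\le j\le k. \tag{10}$$
Thus $y\in C^k$, and these derivatives are bounded uniformly over $\mathcal V_1$. Put $N=2\kappa+4$.

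**Proposition 6** *There are a slot system with rational rates, a reward function $r_a$ whose entries are rational polynomials in $a$, and a positive polynomial $K_a$ with the following property. If the system starts in its stationary distribution for $\lambda=1$, then for all $a$, all $\lambda\in\mathcal V_1$ and all $T$,*
$$0\le\int_0^TE[r_a(n(t))]\,dt-\int_0^TP_a[y]\,dt\le2K_aT\sup|u|^N. \tag{11}$$
*The slot system does not depend on $a$.*

**Proof:** Implied constants in this proof are independent of $a$, $u$ and $T$.

*Step 1: a single slot.* For $\gamma\in\Gamma$ and $b\in\{1/N,2/N,\dots,1\}$, a slot of type $(\gamma,b)$ has arrival rate $b\lambda$ and holding rate $\gamma-b$. Let
$$x_{\gamma b}(t)=\frac{\gamma}{\gamma-b}\Pr(\text{the slot is empty at time }t)-1,$$
and set $x_{\gamma b}=0$ for $t<0$. The forward equation is
$$(1+x_{\gamma b})'=\gamma-(\gamma+bu)(1+x_{\gamma b}),\qquad x_{\gamma b}(0)=0. \tag{12}$$
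With $U_s(t)=\int_{t-s}^tu$, we have
$$x_{\gamma b}(t)=\int_0^\infty\gamma e^{-\gamma s}\left(e^{-bU_s(t)}-1\right)ds,\qquad v_\gamma(t)=\int_0^\infty\gamma e^{-\gamma s}U_s(t)\,ds. \tag{13}$$
Since $|U_s|\le s\sup|u|$, $\gamma\ge2$ and $b\le1$, it follows that
$$-1/3\le x_{\gamma b}\le1,\qquad|x_{\gamma b}|\le\sup|u|. \tag{14}$$

*Step 2: cancelling the nonlinearity.* A Vandermonde system gives rationals $c_b$ such that $\sum_bc_bb=-1$ and $\sum_bc_bb^j=0$ for $2\le j<N$. By Taylor's theorem,
$$\sum_bc_b(e^{-bU}-1)=U+O(|U|^Ne^{|U|}).$$
Put $\tilde v_\gamma=\sum_bc_bx_{\gamma b}$. Using (13), $|U_s|\le s$ and $\gamma\ge2$, we obtain
$$|\tilde v_\gamma-v_\gamma|=O(\mathcal E),\qquad\text{where }\ \mathcal E(t)=\int_0^\infty e^{-s}|U_s(t)|^Nds. \tag{15}$$

*Step 3: bounding the error by one slot.* Let $x_*=x_{2,1}$. Equation (12) gives
$$u=-\big(\ln(1+x_*)\big)'-\frac{2x_*}{1+x_*}.$$
By (14), both $|\ln(1+x_*)|$ and $|x_*/(1+x_*)|$ are at most $\frac32|x_*|$. Integrate the last identity from $t-s$ to $t$ and apply Minkowski's inequality. Since $x_*$ vanishes at negative times, we get
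$$\|U_s\|_{L^N[0,T]}\le3(1+s)\|x_*\|_{L^N[0,T]}.$$
Because $N$ is even, this implies
$$\int_0^T\mathcal E\,dt=O\left(\int_0^Tx_*^N\,dt\right). \tag{16}$$

*Step 4: the penalty.* Use (10) to write $P_a[y]$ as a polynomial in the $v_\gamma$. Let $\tilde P_a$ be the result of replacing each $v_\gamma$ by $\tilde v_\gamma$. All the arguments lie in a fixed bounded set. On that set, the Lipschitz constant of the polynomial grows at most polynomially in $a$. By (15) and (16), there are fixed positive integers $K_1,D_1$ such that $K_a=K_1(1+a^2)^{D_1}$ satisfies
$$\int_0^T\left|\tilde P_a-P_a[y]\right|dt\le K_a\int_0^Tx_*^N\,dt .$$
Define $G_a=\tilde P_a+K_ax_*^N$. Then, by (14),
$$0\le\int_0^T\left(G_a-P_a[y]\right)dt\le2K_aT\sup|u|^N .$$

*Step 5: the reward.* The expression $G_a$ is a rational polynomial in $a$ and the $x_{\gamma b}$. Let the slot system contain as many slots of each type as the degree of this polynomial. If slot $i$ has type $(\gamma,b)$, then $x_{\gamma b}$ is the expectation of
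$$\chi_i=\frac{\gamma(1-n_i)}{\gamma-b}-1.$$
In each monomial of $G_a$, replace the factors $x_{\gamma b}$ by variables $\chi_i$ belonging to distinct slots of the right types. Call the result $r_a(n)$. The slots are independent, so $E[r_a(n(t))]=G_a(t)$. This proves (11). □

Write $R_a(\lambda)$ for the average of $r_a$ in this slot system.

**Proposition 7** *(a) For every $a$, we have $R_a(1)=0$, and $R_a(\lambda)\ge0$ for every constant $\lambda\in[0,2]$.*

*(b) If $a\notin A$, then $R_a(\lambda)\ge0$ for every $\lambda\in\mathcal V_1$.*

*(c) If $a\in A$, then for every $\varepsilon>0$ there is an $\varepsilon$-gentle $\lambda$ with $R_a(\lambda)<0$.*

**Proof:** By (1), we may use the initial distribution of Proposition 6.

(a) If $u=0$, then $y=0$, and (11) gives $R_a(1)=0$. For any constant $u$, the function $y-u$ and its derivatives decay exponentially. The claim follows from (8) and (11).

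(b) The function $y$ is bounded. Apply Proposition 4 and the first inequality in (11), divide by $T$, and let $T\to\infty$.

(c) For $t\ge0$, take $u=\Pi(d/dt)y_\omega$. This is a periodic trigonometric polynomial with frequencies $O(\omega)$, and $u=\omega+O(\omega^4)$. Hence $1+u$ is $\varepsilon$-gentle for small $\omega$.

The difference $y-y_\omega$ solves the homogeneous equation, so it decays exponentially together with its derivatives. Proposition 5 and the second inequality in (11) now give
$$R_a(1+u)\le-\omega^{2\kappa+2}(1+O(\omega))+O(\omega^{2\kappa+4}).$$
This is negative for small $\omega$. □

### 5.2 Undecidability of the Worst-case Throughput

We can now state the main result.

**Theorem 2** *Let $A\subseteq\mathbb N$ be recursively enumerable. There is a link with rational rates, in which one arrival rate is known and all the others are proportional to $\lambda$. There are also an integer $R^*$ and a computable sequence of randomized stationary admission policies $g_a$ with rational probabilities, such that:*

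1. *For every $a$, the throughput of $g_a$ is at least $R^*$ for every fixed $\lambda\in[0,2]$, with equality at $\lambda=1$.*
2. *If $a\notin A$, the throughput is at least $R^*$ for every measurable $\lambda:[0,\infty)\to[0,2]$.*
3. *If $a\in A$, then for every $\varepsilon>0$ the throughput is below $R^*$ for some $\varepsilon$-gentle $\lambda$.*

*In particular, there is one link on which, for every $\delta$ and every variation class $\mathcal V$, it is undecidable whether a given stationary policy satisfies $R^{\mathcal V}=R^{dep}$.*

**Proof:** Apply Proposition 2 to the slot system and the rewards $r_a$ of Proposition 6. The three statements follow from Proposition 7.

By the first statement, $R^{dep}=R^*$ for every $a$ and $\delta$. By the other two, $R^{\mathcal V}<R^*$ exactly when $a\in A$. Take $A$ to be the halting set. □

Since the loss $R^{dep}-R^{\mathcal V}$ is zero exactly when $a\notin A$, no algorithm can approximate it within any multiplicative factor. Additive approximation, as in Proposition 1(b), is therefore the most that can be expected.

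The theorem also limits the two other approaches of [1], namely finite optimization problems and the independent-rate model. In both corollaries, $A$ is the halting set.

**Corollary 1** *Fix a variation class $\mathcal V$. In the slot system of Proposition 6, let $\mathcal K$ be the set of limit points of time-averaged state distributions, over all $\lambda\in\mathcal V$. Neither $\mathcal K$ nor its closed convex hull is semialgebraic. Hence neither is a projection of the feasible set of a finite linear, semidefinite or polynomial program, even one with arbitrary real coefficients.*

**Proof:** Suppose that one of the two sets is semialgebraic. The entries of $r_a$ are polynomials in $a$. By the Tarski–Seidenberg theorem, the set
$$\{a\in\mathbb R:\ \pi\cdot r_a\ge0\text{ for all }\pi\in\mathcal K\}$$
is then a finite union of points and intervals. By Proposition 7, its intersection with $\mathbb N$ is $\mathbb N\setminus A$. This set is neither finite nor cofinite, which is a contradiction. □

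**Corollary 2** *For every $\delta$, infinitely many of the policies $g_a$ satisfy $R^{ind}<R^{\mathcal V_\delta}=R^{dep}$. For these policies, no variation of $\lambda$, however fast, brings the throughput below the fixed-rate bound, although the independent-rate bound is strictly lower.*

**Proof:** If $a\in A$, then $R^{ind}<R^*$ by Proposition 1(a). If only finitely many $a\notin A$ had $R^{ind}<R^*$, the linear program (2) would decide $A$ apart from finitely many exceptions. This is impossible. □

## 6 Max–min Optimal Policy with Time-varying Dependent Rates

An algorithm might find an optimal policy without determining its value, for instance by breaking ties arbitrarily. We show that this is not possible either.

**Theorem 3** *There is a fixed transition structure for a finite MDP, with rates affine in $\lambda$, that has the following properties. Only one state offers a choice, and the choice is between two actions. Both pure policies have a single recurrent class. For every variation class, no algorithm that is given rational reward rates always returns a max–min optimal pure policy.*

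**Proof:** For $j=0,1$, let $A_j$ be the set of $a$ such that Turing machine $a$, run on blank input, halts with output $j$. These sets are disjoint and recursively enumerable, and no decidable set contains one and is disjoint from the other [18]. Apply Proposition 7 to
$$A=\{2a:a\in A_0\}\cup\{2a+1:a\in A_1\}.$$

Take two layers of the resulting slot system. The states are pairs $(n,\ell)$ with $\ell\in\{1,2\}$, and $n$ evolves as before in both layers. There is a transition from $(0,2)$ to $(0,1)$ at rate 1. In state $(0,1)$, the action *open* enables a transition to $(0,2)$ at rate 1, and the action *close* disables it. Under either policy, state $(0,1)$ is reachable from every state by transitions that do not depend on $\lambda$. So there is a single recurrent class, and (1) applies.

Given $a$, assign the reward $r_{2a}(n)$ in layer 1 and the reward $2r_{2a+1}(n)-r_{2a}(n)$ in layer 2. Under *close*, start the process in layer 1. It stays there, so its average reward is $R_{2a}(\lambda)$. Under *open*, start with a uniformly random layer independent of $n$. By symmetry the layer remains uniform and independent of $n$ at each time, so the average reward is $R_{2a+1}(\lambda)$.

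If $a\in A_0$, then *close* has a negative worst-case reward and *open* has worst-case reward zero. If $a\in A_1$, the roles are reversed. An algorithm that always returned an optimal pure policy would therefore separate $A_0$ from $A_1$. □

## 7 Conclusions

We examined how far the exact methods of [1] extend to dependent rates that vary with time. With one uncertain transition, the linear program for independent rates still gives the exact answer. With one uncertain parameter shared by many transitions, exact sensitivity analysis and the choice of a max–min pure policy are undecidable. This holds under any positive bounds on the size and speed of the variation. For sensitivity analysis, it holds on a single link with throughput as the reward.

Two questions remain open. The first is how many transitions must share the parameter before the problem becomes undecidable. The second is whether the admission control problem is decidable when only one class has an uncertain arrival rate.
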